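# A FAIR SHARE FOR EVERY PRINCIPAL COMPONENT: WORST-CASE RETENTION BELOW THE TRUE SPARSITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Guarantees for sparse principal component analysis usually assume that the feature budget $s$ covers the true support, whose size is $m$. We study $s\le m$, where $k$ components compete for the budget, and judge a selection by the smallest fraction it retains of any of the $k$ leading population eigenvalues. A polynomial-time algorithm retains, up to a factor arbitrarily close to one, the fraction

$$\frac1m\Big(\sqrt{s\big(1-\tfrac{k-1}{m}\big)}-\sqrt{(k-1)\big(1-\tfrac sm\big)}\Big)^2$$

of all of them at once. Under a constant relative eigengap it needs $O(s^2\log d)$ samples in dimension $d$. This number depends neither on $m$, which is unknown and may equal $d$, nor on $\lambda_1/\lambda_k$. With unlimited computation, $O(s\log d)$ samples suffice and no gap is needed. The retained fraction is asymptotically optimal, constant included, when $k=o(s)$ and when $k,s,m$ grow proportionally. The sample size $s\log d$ is necessary, and under the bipartite planted clique conjecture so is the exponent two for efficient algorithms. The proof also gives a convex estimator of a sparse principal subspace whose error does not grow with $\lambda_1/\lambda_k$.

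## 1 INTRODUCTION

When the leading $k$ eigenvectors of a covariance $\Sigma$ involve only $m$ of its $d$ features, their span can be estimated from about $m\log d$ samples [25], and efficiently from about $m^2\log d$ [24]. These results describe an analyst who can keep all $m$ features. One who needs a short list must choose $s<m$ of them, and so must decide how the components share the list.

A recent paper [1] shows that maximizing total variance can then erase a component. It proposes to maximize the worst componentwise retention instead. For a feature set $S$, the population version of this criterion is

$$R(S)=\min_{j\le k}\frac{\lambda_j(\Sigma_S)}{\lambda_j(\Sigma)}.\tag{1}$$

The motivation in [1] is the case $s<m$, but its statistical theorem assumes $s\ge m$. That theorem concerns the global maximizer of an NP-hard problem, and its sample size grows like $(\lambda_1/\lambda_k)^4$. The accompanying algorithm is guaranteed only to reach a local optimum. It thus remained open how much of every component can be secured under a limited budget, from how many samples, and at what computational cost.

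There are two obstacles. With $n\ll m$ samples, the leading eigenvectors and the denominators of (1) cannot in general be estimated. Moreover, each component must be controlled relative to its own variance, whereas the standard error bounds for a general covariance scale with $\lambda_1$.

We overcome both by a dichotomy. A set of at most $2k$ *anchor* features already supplies the share owed to every component below a certain level. The same anchors certify that the noise left in each feature is small enough to locate every component above that level, from a sample whose size is set by $s$.

### CONTRIBUTIONS

- **A guarantee governed by the budget.** Theorem 7 secures the fraction in the abstract from $O(s^2\log d)$ samples in polynomial time, or from $O(s\log d)$ by exhaustive search. The algorithm is not given $m$, the eigengap or any population eigenvalue.
- **Matching lower bounds.** For $s\ge2k$, in the ranges of Corollary 8 and Theorem 9, the minimax retention is of order $\min\{s,\,n/\log d\}/m$. For efficient algorithms it is $\min\{s,\,n^{1/2\pm o(1)}\}/m$, conditionally on bipartite planted clique.
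- **Subspace estimation without the condition number.** Corollary 6 removes the factor $\lambda_1/\lambda_k$ from the guarantee of Fantope projection and selection [24], by means of a different convex program.

**Notation.** Eigenvalues are in decreasing order, and $\lambda_j=\lambda_j(\Sigma)$. For a symmetric matrix, $M_S$ is the principal submatrix on $S$. For any matrix, $Y_{S,:}$ keeps the rows in $S$, $Y_i$ is column $i$, $\|Y\|$ is the operator norm and $\|Y\|_1$ is the entrywise $\ell_1$ norm. The failure probability is $\delta$, and $\ell=\log(ed/\delta)$. Constants $c,C,C_0$ depend only on the constant $K$ below.

## 2 Problem formulation

**Setting 1 (Limited budget).** Let $k\le s\le m\le d$. We observe $n$ independent copies of a centred $x\in\mathbb R^d$ with covariance $\Sigma$, where $\lambda_k>0$ and

$$\|u^\top x\|_{\psi_2}\le K\,(u^\top\Sigma u)^{1/2}\quad\text{for all }u .$$

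Orthonormal leading eigenvectors $V=[v_1,\dots,v_k]$ are supported in an unknown set $S^\star$ of size $m$, and $\lambda_{k+1}\le(1-\gamma)\lambda_k$ for some $\gamma\in[0,\frac12]$. We write $A\in\mathbb R^{n\times d}$ for the data matrix divided by $\sqrt n$, and $\widehat\Sigma=A^\top A$.

The background below the gap is arbitrary. Unlike the tail condition of [1], ours measures each direction against its own variance. Every Gaussian satisfies it with an absolute $K$.

**The benchmark.** For $k\le s\le N$, define

$$b(s,N)=\Big(\sqrt{s\big(1-\tfrac{k-1}{N}\big)}-\sqrt{(k-1)\big(1-\tfrac sN\big)}\Big)^2 .$$

The two radicands differ by $s-k+1$ and are non-decreasing in $N$. Hence $b(s,N)$ is non-increasing in $N$, and

$$b(s,N)\ \ge\ (\sqrt s-\sqrt{k-1})^2.\tag{2}$$

**Proposition 1 (Thinning).** *Given $M\succeq0$ of order $N\ge s\ge k$, a greedy algorithm finds $S$ with $|S|=s$ and $\lambda_j(M_S)\ge b(s,N)\,\lambda_j(M)/N$ for every $j\le k$.*

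This is a slight variant of a bound of Xie and Xu [27], and we do not claim it as new. Applied to $\Sigma_{S^\star}$, it shows that an oracle who knows $\Sigma$ can achieve $R\ge b(s,m)/m$. Our task is to match that guarantee from few samples. All proofs are in Appendix B.

*Remark 2 (The empirical criterion does not suffice).* Maximizing (1) with $\widehat\Sigma$ in place of $\Sigma$ can give $R=o(s/m)$, even for $k=2$ and $n\gg s\log d$. Noise inflates the two denominators to nearly the same value, and the maximizer then starves the *stronger* component. Appendix B.8 gives the example.

## 3 Anchor, pool and thin

Fix $\varepsilon\in(0,\frac1{20}]$ and put $\bar s=s+\lceil k/\varepsilon^2\rceil$. Let $\mathcal E(r,\varepsilon)$ be the event that

$$|u^\top(\widehat\Sigma-\Sigma)u|\le\varepsilon\,u^\top\Sigma u\quad\text{for all $r$-sparse }u .$$

It has probability at least $1-\delta/2$ when $n\ge Cr\ell/\varepsilon^2$. This follows by whitening each set of $r$ features, applying [23, Theorem 4.6.1] and taking a union bound. We also use this event with accuracy $\frac12$.

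### 3.1 ANCHORS MAKE SUBMATRICES OF EVERY SIZE LEARNABLE

Choose a set $P$ of $\min\{2k,\operatorname{rank}\widehat\Sigma\}$ features by greedy Cholesky pivoting. Then exchange single features for as long as an exchange more than doubles $\det\widehat\Sigma_P$. The greedy determinant is within a factor $((2k)!)^2$ of the maximum [8], so there are $O(k\log 2k)$ exchanges. We call $P$ the *anchors*, and set

$$\tau=\lambda_k(\widehat\Sigma_P),\qquad \nu=\frac{\tau}{4\bar s}.$$

Let $w_i$ be $e_i$ minus the least-squares coefficients of $A_i$ on the columns in $P$. It is supported on $P\cup\{i\}$.

**Lemma 3 (Small residuals).** *On $\mathcal E(2k+1,\frac12)$ we have $\tau>0$, and $w_i^\top\Sigma w_i\le8\tau$ for every $i$.*

Define the *profile* of a set $T$ as its spectrum per feature, cut off at the floor $\nu$:

$$p_j(T)=\max\Big\{\frac{\lambda_j(\Sigma_T)}{|T|},\nu\Big\},\qquad \widehat p_j(T)=\max\Big\{\frac{\lambda_j(\widehat\Sigma_T)}{|T|},\nu\Big\}.$$

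**Lemma 4 (All profiles at once).** *On $\mathcal E(66\bar s,\varepsilon)$ we have $|\widehat p_j(T)-p_j(T)|\le2\varepsilon\,p_j(T)$ for every $j\le k$ and every $T\subseteq[d]$ with $|T|\ge k$.*

The set $T$ may be far larger than the sample. The floor will cost nothing, because the anchors themselves have $k$ sample eigenvalues above $\bar s\nu$.

### 3.2 A CONVEX PROGRAM WHOSE ERROR IGNORES THE LARGEST EIGENVALUE

Let $\zeta=C_0\sqrt{\ell/n}$, $\alpha=32\zeta\tau$ and $\beta=80\zeta\sqrt{k\tau}$. For $t>0$, let $\widehat X_t$ solve the following program to additive accuracy $t\zeta^2$:

$$\min_{0\preceq X\preceq I}\ \|A(I-X)\|_F^2+2t\operatorname{tr}X+\alpha\|X\|_1+\beta\,\Omega(X),\tag{3}$$

$$\text{where}\quad\Omega(X)=\sum_{i=1}^d\big(\|AX_i\|^2+t\|X_i\|^2\big)^{1/2}.$$

The ellipsoid method does this in time polynomial in the input length. For $t\ge\lambda_{k+1}$ the population target is

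$$X^\star_t=\sum_{j\le k}(1-t/\lambda_j)_+\,v_jv_j^\top ,$$

which is supported on $S^\star\times S^\star$.

A strong component increases the noise in (3), but it increases the curvature of the quadratic loss in the same direction. The penalty $\Omega$ acts on fitted values, which lets us set one effect against the other.

**Proposition 5 (Estimation above the floor).** *Let $n\ge\ell$. There is an event $\mathcal F$ of probability at least $1-\delta/2$ such that the following holds on $\mathcal F\cap\mathcal E(2k+1,\frac12)$. For every $t>0$ satisfying*

$$\lambda_{k+1}\le(1-\gamma/2)\,t\qquad\text{and}\qquad \eta_t:=144\,\zeta\,(k+m\tau/t)\le\gamma/3,$$

*we have $\|\widehat X_t-X^\star_t\|_F\le196\,\eta_t$.*

The sparsity enters only through $m\tau/t$, which is $O(\bar s)$ once $t$ is of order $m\nu$ or larger. We solve (3) on the grid $\mathcal G$ of numbers $\lambda_k(\widehat\Sigma)(1+1/n)^i$, $i\in\mathbb Z$, that lie within a factor $16d^2$ of $\lambda_k(\widehat\Sigma)$. It has $O(n\log 2d)$ points.

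**Corollary 6 (Subspace recovery).** *Let $n\ge Cm^2\ell/\gamma^2$. Take the largest $t\in\mathcal G$ with $\lambda_k(\widehat X_t)\ge\gamma/4$, and let $\widehat\Pi$ project onto the leading $k$ eigenvectors of $\widehat X_t$. With probability at least $1-\delta$,*

$$\|\widehat\Pi-VV^\top\|_F\le\frac{Cm}{\gamma}\sqrt{\frac{\ell}{n}} .$$

The bound of [24] has $\lambda_1/(\lambda_k-\lambda_{k+1})$ in place of $1/\gamma$.

### 3.3 THE ALGORITHM

**Algorithm 1.** The inputs are $A,k,s,\varepsilon$ and $\zeta$.

1. **Anchor.** Compute $P$, $\tau$ and $\nu$.
2. **List candidate pools.** The list $\mathcal T$ contains one set $T_0\supseteq P$ of size $\min\{\bar s+2k,d\}$. In the *efficient* version it also contains, for each $t\in\mathcal G$ and each $N\in\{s,\dots,d\}$, the indices of the $N$ longest rows of $\widehat X_t$. In the *exhaustive* version it contains all sets of size at least $s$.
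3. **Choose a pool.** Call $T\in\mathcal T$ *admissible* if $\widehat p_j(T)\ge(1-5\varepsilon)\widehat p_j(T')$ for all $j\le k$ and all $T'\in\mathcal T$ with $|T'|\ge|T|$. Let $\widehat T$ be an admissible set of least size. One exists, since $[d]$ is admissible.
4. **Thin.** If $|\widehat T|\le\bar s+2k$, put $U=\widehat T$. Otherwise thin $\widehat\Sigma_{\widehat T}$ to $\bar s$ features by Proposition 1, and add $P$ to obtain $U$. Thin $\widehat\Sigma_U$ to $s$ features and return them as $\widehat S$.

### 3.4 THE GUARANTEE UNDER A LIMITED BUDGET

**Theorem 7 (Main theorem).** *In Setting 1, with probability at least $1-\delta$, Algorithm 1 returns $s$ features with*

$$R(\widehat S)\ \ge\ (1-12\varepsilon)\,\frac{b(s,m)}{m}\ \ge\ (1-12\varepsilon)\,\frac{(\sqrt s-\sqrt{k-1})^2}{m}$$

*in each of the following cases:*

*(i) the exhaustive version is used and $n\ge C\bar s\,\ell/\varepsilon^2$;*

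*(ii) the efficient version is used, $\gamma>0$, and $n\ge C\bar s^{\,2}\ell/(\varepsilon\gamma^2)$.*

*In (i), sparsity of the eigenvectors can be replaced by the existence of a set of $m$ features with $R\ge1-\varepsilon$.*

For fixed $\varepsilon$ we have $\bar s=O(s)$, so the two sample sizes are $O(s\ell)$ and $O(s^2\ell/\gamma^2)$. When the sample is smaller, run the algorithm with $\varepsilon=1/24$ and the largest budget that the theorem allows. By (2), this gives the following rates.

**Corollary 8.** *Let $s\ge2k$. If $n\ge Ck\ell$, an estimator attains $R\ge c\min\{s,n/\ell\}/m$ with probability at least $1-\delta$. If $\gamma$ is known and $n\ge Ck^2\ell/\gamma^2$, a polynomial-time estimator attains $R\ge c\min\{s,\gamma\sqrt{n/\ell}\}/m$ with that probability.*

## 4 Lower bounds

The computational bound rests on the *bipartite planted clique conjecture* [5], in the following form. Let $N$ and $D$ be polynomially related, and let $q=o(\sqrt N)$ and $m=o(\sqrt D)$. Then no randomized polynomial-time test distinguishes, with constant advantage, a uniform matrix in $\{0,1\}^{N\times D}$ from one in which a uniformly placed $q\times m$ submatrix has been set to one.

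**Theorem 9 (Optimality).** *The following hold for Gaussian instances of Setting 1 with $\gamma=\frac12$.*

*(i) For all $k\le s\le m$, some instance has $\max_{|S|=s}R(S)\le s/m$. If $k/m\to\kappa$ and $s/m\to\sigma$ with $0<\kappa<\sigma<1$, some instances have $\max_{|S|=s}R(S)\le(1+o(1))\,b(s,m)/m$.*

*(ii) Let $k\le m/2$, $d\ge m^4$ and $n\ge\log d$. Every estimator has $\mathbb E\,R(\widehat S)\le Cn/(m\log d)$ on some instance.*

*(iii) Assume the conjecture and fix $\xi>0$. Let $n,m\to\infty$ be polynomially related, with $k\le m/2$ and $d=m^4$. No polynomial-time estimator attains $R(\widehat S)\ge n^{1/2+\xi}/m$ with probability $\frac12$ on all instances.*

When $k=o(s)$ we have $b(s,m)\sim s$, so part (i) gives sharpness of the constant in both regimes named in the abstract. Parts (ii) and (iii) show that retention of order $s/m$ requires order $s\log d$ samples, and $s^{2-o(1)}$ samples in polynomial time.

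## 5 Limitations

Criterion (1) compares spectra and does not track directions. For a component with $\lambda_j\le m\nu$, the retained variance may come from background features. The proofs of Theorem 9(ii) and (iii) show that locating sufficiently weak components is in general out of reach.

The efficient algorithm needs exact sparsity and an eigengap. It solves semidefinite programs, and we have run no experiments. We do not prove that $b(s,m)/m$ is optimal when $s-k=o(k)$. At $s=k$ that question contains the conjecture of Goreinov, Tyrtyshnikov and Zamarashkin [11].

## 6 Conclusion

Every leading component can be guaranteed its share of a limited feature budget in polynomial time. The sample size needed for this is set by the number of features kept. It does not grow with the true support or with the spread of the leading eigenvalues.

# Supplementary Material

## A Related work

**General covariances.** The sample sizes in [16, 24, 25] grow with the true sparsity. Lei and Vu [17] dispense with a true sparse subspace, but control an additive error in total variance under an $\ell_1$ constraint. Iakovidis and Pensia [14] treat one component of an arbitrary matrix, returning an enlarged support or a semidefinite witness. None of these protects each component under a prescribed budget $s<m$.

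**Selection from a known matrix.** Proposition 1 belongs to the theory of restricted invertibility [15, 19, 27]. Our proof adapts the barrier method of [2], using Chebyshev's sum inequality as in [15]. Asymptotic sharpness of such bounds is discussed in [19], and the random-matrix argument for Theorem 9(i) is standard. The anchor exchanges are those of strong rank-revealing QR [13], which has a sketched version [12]. Applied directly to $\widehat\Sigma$, selection bounds of this kind have $d$ in the denominator where Theorem 7 has $m$.

**Borrowed techniques.** Lemma 4 is Maurey's sampling argument, in the manner of Oliveira's transfer principle [22], applied to residuals on the anchors. Step 3 of the algorithm follows Lepski [18]. Regression formulations of sparse PCA go back to [28], and a convex one appears in [7]. Our analysis of (3) uses decomposability [21]. Planted clique hardness for sparse PCA begins with [3], and our reduction uses the rejection kernels of [6] and the random rotations of [4].

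## B Proofs

We use one fact repeatedly. Suppose $M\succeq Y\operatorname{diag}(\mu)Y^\top$ with $\mu_1\ge\mu_2\ge\dots\ge0$. Then

$$\lambda_j(M_S)\ \ge\ \lambda_j\big(\operatorname{diag}(\mu)^{1/2}\,Y_{S,:}^\top Y_{S,:}\,\operatorname{diag}(\mu)^{1/2}\big)\ \ge\ \mu_j\,\lambda_{\min}(Y_{S,:}^\top Y_{S,:}).\tag{4}$$

### B.1 Proof of Proposition 1

Let $y_1,\dots,y_N\in\mathbb R^k$ be the rows of the matrix of leading eigenvectors of $M$, so that $\sum_iy_iy_i^\top=I$. By (4) it suffices to find $S$ with $\sum_{i\in S}y_iy_i^\top\succeq (b(s,N)/N)\,I$. The case $s=N$ is trivial, and for $k=1$ we take the $s$ largest $|y_i|$.

Otherwise put

$$a_1^2=s\big(1-\tfrac{k-1}N\big),\qquad a_2^2=(k-1)\big(1-\tfrac sN\big),\qquad z=\frac{Na_2}{a_1-a_2}.$$

Since $a_2\ge N^{-1/2}$ and $a_1<\sqrt N$, the number $\phi=z-1$ is positive.

Let $B$ be the sum of $y_iy_i^\top$ over the $r$ unselected indices, with eigenvalues $\beta_j\ge0$. We maintain a barrier $u>\|B\|$ such that

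$$\Psi_u(B):=\operatorname{tr}B(uI-B)^{-1}=u\operatorname{tr}(uI-B)^{-1}-k\le\phi .$$

This invariant implies $\|B\|\le u\phi/(1+\phi)$. It holds initially with $B=I$ and $u=1+k/\phi$.

For one step, set $u'=u(r+\phi)/(r+\phi+1)>\|B\|$. Write $Z=(u'I-B)^{-1}$, $\Psi=\Psi_u(B)$ and $\Psi'=\Psi_{u'}(B)$. We may assume $B\ne0$. Apply Chebyshev's sum inequality, with weights $\beta_j/(u-\beta_j)$, to $(u-\beta_j)/(u'-\beta_j)$ and $1/(u'-\beta_j)$, both of which increase with $\beta_j$. It gives

$$\Psi\cdot\operatorname{tr}BZ^2\ \ge\ \Psi'\,\frac{\Psi'-\Psi}{u-u'} .$$

By the Sherman–Morrison formula, selecting $i$ lowers $\Psi_{u'}$ by $u'y_i^\top Z^2y_i/(1+y_i^\top Zy_i)$. Sum the numerators and the denominators over unselected $i$, and use $u-u'=u'/(r+\phi)$. The best index lowers $\Psi_{u'}$ by at least

$$\frac{u'\operatorname{tr}BZ^2}{r+\Psi'}\ \ge\ \frac{(r+\phi)\Psi'}{\Psi(r+\Psi')}\,(\Psi'-\Psi)\ \ge\ \Psi'-\Psi ,$$

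where the last step uses $\Psi\le\phi$ and $\Psi\le\Psi'$. So the invariant holds at $u'$.

After $s$ steps, $u=(1+k/\phi)(N-s+z)/(N+z)$. Therefore

$$\lambda_{\min}(I-B)\ \ge\ 1-\Big(1+\frac{k-1}{z}\Big)\Big(1-\frac{s}{N+z}\Big)=\frac{a_1^2}{N+z}-\frac{a_2^2}{z}=\frac{(a_1-a_2)^2}{N}.\qquad\blacksquare$$

### B.2 Proof of Lemma 3

The matrix $\Sigma$ has a nonsingular principal submatrix of order $k$, and on the event so does $\widehat\Sigma$. Hence $|P|\ge k$ and $\tau>0$.

Put $\pi_i=\|Aw_i\|^2$. It vanishes if $i\in P$ or $|P|<2k$. Otherwise, for each $a\in P$,

$$2\det\widehat\Sigma_P\ \ge\ \det\widehat\Sigma_{(P\setminus a)\cup i}\ \ge\ \pi_i\det\widehat\Sigma_{P\setminus a},$$

so $\pi_i(\widehat\Sigma_P^{-1})_{aa}\le2$. Summing over $a$ gives $\pi_i\operatorname{tr}\widehat\Sigma_P^{-1}\le4k$. At least $k$ eigenvalues of $\widehat\Sigma_P$ are at most $\tau$, so $\pi_i\le4\tau$. Since $w_i$ is $(2k+1)$-sparse, $w_i^\top\Sigma w_i\le2\pi_i\le8\tau$. ∎

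### B.3 Proof of Lemma 4

Fix the data and a vector $u\ne0$, and let $h=64\bar s$. Let $\chi$ equal $\|u\|_1\operatorname{sign}(u_i)w_i$ with probability $|u_i|/\|u\|_1$. For independent copies $\chi_1,\dots,\chi_h$, put

$$\tilde u=\Big(u-\sum_iu_iw_i\Big)+\frac1h\sum_{a=1}^h\chi_a .$$

The first term is supported on $P$, so $\tilde u$ is $66\bar s$-sparse. Its mean is $u$, and its covariance is

$$Q=\frac1{2h}\,\mathbb E(\chi_1-\chi_2)(\chi_1-\chi_2)^\top .$$

Lemma 3 gives $\langle\Sigma,Q\rangle\le8\tau\|u\|_1^2/h=\nu\|u\|_1^2/2$.

Now $uu^\top=\mathbb E\,\tilde u\tilde u^\top-Q$, and both terms are non-negative combinations of outer products of $66\bar s$-sparse vectors. On the event, therefore,

$$|u^\top(\widehat\Sigma-\Sigma)u|\ \le\ \varepsilon\big(u^\top\Sigma u+2\langle\Sigma,Q\rangle\big)\ \le\ \varepsilon\,u^\top\Sigma u+\varepsilon\nu\|u\|_1^2 .$$

For $u$ supported on $T$ we have $\|u\|_1^2\le|T|\,\|u\|^2$. By the Courant–Fischer theorem,

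$$|\lambda_j(\widehat\Sigma_T)-\lambda_j(\Sigma_T)|\le\varepsilon\lambda_j(\Sigma_T)+\varepsilon\nu|T|\le2\varepsilon|T|\,p_j(T).$$

Divide by $|T|$, and note that $\max\{\cdot,\nu\}$ is 1-Lipschitz. ∎

### B.4 Proof of Proposition 5

**Step 1, a decomposition that does not depend on the sample.** Among sets of at most $2k$ features, fix one that minimizes the largest population residual variance of a feature regressed on it. Call this minimum $\omega$. By Lemma 3, $\omega\le8\tau$.

Those features and $v_1^\top x,\dots,v_k^\top x$ span a subspace of $L^2$ of dimension $p\le3k$. Take an orthonormal basis $g=(g_1,\dots,g_p)$ of it with $g_j=v_j^\top x/\sqrt{\lambda_j}$ for $j\le k$. Write

$$x=Fg+z,\qquad F=\mathbb E\,xg^\top,\qquad\Gamma=\mathbb E\,zz^\top .$$

Then $\mathbb E\,zg^\top=0$, $V^\top z=0$ almost surely, $\Gamma_{ii}\le\omega$, and $F_j=\sqrt{\lambda_j}\,v_j$ for $j\le k$. Correspondingly $A=GF^\top+Z$. Put $E=G^\top Z$.

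Each $g_a$ and $z_i$ is a linear function of $x$, and so is sub-Gaussian relative to its own variance. Apply Bernstein's inequality to their products and take a union bound. For a suitable $C_0$, with probability at least $1-\delta/2$, all entries satisfy

$$|(G^\top G-I)_{ab}|\le\zeta,\qquad|E_{ai}|\le\zeta\sqrt\omega,\qquad|(Z^\top Z-\Gamma)_{ij}|\le\zeta\omega .$$

This is the event $\mathcal F$. It does not involve $t$.

The hypothesis on $\eta_t$ implies $p\zeta\le\frac12$. Set $M=(G^\top G)^{-1}$ and $\widehat F=A^\top G$. Then $F=(\widehat F-E^\top)M$, and

$$\|M\|\le2,\qquad\|I-M\|_F\le2p\zeta,\qquad\|\widehat F^\top u\|\le\tfrac32\|Au\|,\qquad\|E_i\|\le\zeta\sqrt{p\omega}\le\frac\beta{16}.\tag{5}$$

**Step 2, the noise.** Drop the subscript $t$ and write

$$\Delta=\widehat X-X^\star,\qquad D^2=\|A\Delta\|_F^2+t\|\Delta\|_F^2,\qquad L=(I-X^\star)F .$$

We have $LL^\top\preceq(I-X^\star)\Sigma(I-X^\star)\preceq tI$. Since $ZX^\star=0$ and $\Gamma X^\star=0$,

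$$\widehat\Sigma(I-X^\star)=\widehat FL^\top+FE+Z^\top Z,\qquad\Sigma(I-X^\star)=FL^\top+\Gamma .$$

Substituting $F=(\widehat F-E^\top)M$, the difference of these two matrices is

$$W=\widehat F(I-M)L^\top+\big[\widehat FME+E^\top ML^\top\big]+\big[Z^\top Z-\Gamma-E^\top ME\big].$$

We bound the inner product of each part with $\Delta$, using (5).

- The first part contributes at most $3p\zeta\sqrt t\,\|A\Delta\|_F\le9k\zeta\sqrt t\,D$.
- Since $\Delta$ is symmetric, the second contributes $\sum_i\Delta_i^\top(\widehat F+L)ME_i$. This is at most $\frac\beta{16}\sum_i(3\|A\Delta_i\|+2\sqrt t\|\Delta_i\|)\le\frac\beta4\Omega(\Delta)$.
- The entries of the third are at most $\zeta\omega+2p\zeta^2\omega\le\alpha/2$ in absolute value.

Hence

$$2\langle W,\Delta\rangle\le18k\zeta\sqrt t\,D+\tfrac\beta2\Omega(\Delta)+\alpha\|\Delta\|_1.\tag{6}$$

**Step 3, the basic inequality.** We may assume $D>\zeta\sqrt t$, since otherwise $\|\Delta\|_F\le\zeta$. The optimization error $t\zeta^2$ is then at most $\zeta\sqrt t\,D$.

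Write $\operatorname{pen}=\alpha\|\cdot\|_1+\beta\Omega$. The matrix $tI-\Sigma(I-X^\star)$ equals $(tI-\Sigma)_+$, whose inner product with $X^\star$ is zero. Comparing (3) at $\widehat X$ and at $X^\star$ therefore gives

$$\|A\Delta\|_F^2+2\langle(tI-\Sigma)_+,\widehat X\rangle\le2\langle W,\Delta\rangle+\operatorname{pen}(X^\star)-\operatorname{pen}(\widehat X)+\zeta\sqrt t\,D.\tag{7}$$

Let $\Pi$ project onto those $v_j$, $j\le k$, for which $\lambda_j\ge t/2$. Put $\Pi^\perp=I-\Pi$ and $h=\operatorname{tr}(\Pi^\perp\widehat X)$. All other eigenvalues of $\Sigma$ are at most $(1-\gamma/2)t$. So the second term on the left of (7) is at least $\gamma th$.

Because $X^\star$ is supported on $S^\star\times S^\star$, the triangle and Cauchy–Schwarz inequalities give

$$\operatorname{pen}(\Delta)+\operatorname{pen}(X^\star)-\operatorname{pen}(\widehat X)\le2\alpha m\|\Delta\|_F+2\beta\sqrt m\,D .$$

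Insert (6) into (7), and add $\frac\beta2\Omega(\Delta)$ to both sides. We obtain

$$\|A\Delta\|_F^2+\gamma th+\tfrac\beta2\Omega(\Delta)\ \le\ \zeta\Big(19k+64\frac{m\tau}t+160\sqrt{\frac{km\tau}t}\Big)\sqrt t\,D\ \le\ \eta\sqrt t\,D.\tag{8}$$

**Step 4, from fitted values to the matrix.** Since $E\Delta=\sum_iE_i\Delta_i^\top$, (5) and (8) give

$$\|E\Delta\|_F\le\frac{\beta\,\Omega(\Delta)}{16\sqrt t}\le\frac{\eta D}8 .$$

The first $k$ columns of $F$ are $\sqrt{\lambda_j}\,v_j$, so

$$\sqrt{t/2}\,\|\Pi\Delta\|_F\le\|F^\top\Delta\|_F=\|M(\widehat F^\top-E)\Delta\|_F\le3\|A\Delta\|_F+\eta D/4 .$$

The block $\Pi^\perp\Delta\Pi^\perp=\Pi^\perp\widehat X\Pi^\perp$ is positive semidefinite with trace $h$. Hence $\|\Delta\|_F\le\sqrt2\|\Pi\Delta\|_F+h$. Bounding $h$ by (8), and using $\eta\le\gamma/3$,

$$D\le\|A\Delta\|_F+\sqrt t\|\Delta\|_F\le7\|A\Delta\|_F+\Big(\frac\eta2+\frac\eta\gamma\Big)D\le7\|A\Delta\|_F+\frac D2 .$$

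Thus $D^2\le196\|A\Delta\|_F^2\le196\,\eta\sqrt t\,D$, and $\|\Delta\|_F\le D/\sqrt t\le196\,\eta$. ∎

### B.5 The grid, and proof of Corollary 6

Write $\hat\lambda=\lambda_k(\widehat\Sigma)$. Apply Proposition 1 with budget $k$ to each of $\Sigma$ and $\widehat\Sigma$, noting that $b(k,d)\ge1/(4k)$. On $\mathcal E(2k+1,\frac12)$, interlacing then shows that $\lambda_k$ is within a factor $8d^2$ of $\hat\lambda$. Also $m\nu\le d\tau\le d\hat\lambda$. So if $n\ge6/\gamma$, and $\mu$ is either $\lambda_k$ or $\max\{\lambda_k,m\nu\}$, the grid contains a point with

$$(1-\gamma/2)\mu\le t\le(1-\gamma/3)\mu.\tag{9}$$

Every $t\ge(1-\gamma/2)\lambda_k$ satisfies $\lambda_{k+1}\le(1-\gamma/2)t$. For such $t$, the bound $\tau\le\frac32\lambda_k$ gives $\eta_t\le432\,m\zeta$. Under the hypothesis of the corollary, Proposition 5 therefore yields

$$\|\widehat X_t-X_t^\star\|_F\le Cm\zeta\le\gamma/12\quad\text{for all such }t .$$

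The point (9) with $\mu=\lambda_k$ has $\lambda_k(\widehat X_t)\ge\gamma/3-\gamma/12=\gamma/4$. The selected $t$ is at least as large, so the error bound applies to it and $\lambda_k(X^\star_t)\ge\gamma/6$. Thus $X^\star_t$ has rank $k$ and the same range as $V$. The Davis–Kahan theorem completes the proof. ∎

### B.6 Proof of Theorem 7

Since $\bar s\ge\varepsilon^{-2}$, the sample size in (ii) implies that in (i). We work on $\mathcal E(66\bar s,\varepsilon)$, intersected with $\mathcal F$ in case (ii). Put $\theta_j=\max\{\lambda_j/m,\nu\}$.

**Step 1, the list contains a good pool.** We claim that some $T^\star\in\mathcal T$ of size $m$ satisfies

$$p_j(T^\star)\ge(1-\varepsilon)\theta_j\quad\text{for all }j\le k.\tag{10}$$

In case (i), any set of size $m$ with $R\ge1-\varepsilon$ will do, and $S^\star$ is such a set.

In case (ii), take $t$ from (9) with $\mu=\max\{\lambda_k,m\nu\}$. Then $m\tau/t\le2\tau/\nu=8\bar s$, so $\eta_t\le C\bar s\zeta$. By Proposition 5 and the assumed sample size,

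$$\|\Delta\|_F\le\gamma\sqrt\varepsilon/6,\qquad\text{where }\Delta=\widehat X_t-X^\star_t .$$

Let $T^\star$ index the $m$ longest rows of $\widehat X_t$, and let $O=[d]\setminus T^\star$. The rows of $\widehat X_t$ in $O$ have no more Frobenius mass than those outside $S^\star$, where $X_t^\star$ vanishes. Hence $\|(X^\star_t)_{O,:}\|_F\le2\|\Delta\|_F$.

If $\lambda_j\le m\nu$, then (10) holds because $p_j\ge\nu$. Let $Y$ collect the remaining $v_j$, $j\le k$, if there are any. They have $\lambda_j\ge\mu$, so they are eigenvectors of $X^\star_t$ with eigenvalues at least $\gamma/3$. It follows that $\|Y_{O,:}\|_F\le6\|\Delta\|_F/\gamma\le\sqrt\varepsilon$. By (4), $\lambda_j(\Sigma_{T^\star})\ge(1-\varepsilon)\lambda_j$ for these $j$, which proves (10).

**Step 2, the chosen pool is nearly as good.** By interlacing, $p_j(T')\le\theta_j$ whenever $|T'|\ge m$. For such $T'$, Lemma 4 and (10) give

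$$\widehat p_j(T^\star)\ge(1-3\varepsilon)\theta_j\ge(1-5\varepsilon)\,\widehat p_j(T').$$

So $T^\star$ is admissible, and $|\widehat T|\le m$. Admissibility of $\widehat T$, tested against $T^\star$, yields

$$\widehat p_j(\widehat T)\ge(1-8\varepsilon)\lambda_j/m.\tag{11}$$

**Step 3, the anchors cover the floor.** We show that $s\le|U|\le m$ and

$$\lambda_j(\widehat\Sigma_U)/|U|\ge(1-3\varepsilon)\,\widehat p_j(\widehat T)\quad\text{for all }j\le k.\tag{12}$$

Suppose first that $|\widehat T|\le\bar s+2k$, so that $U=\widehat T$ and $|\widehat T|\le|T_0|\le2\bar s$. Admissibility against $T_0\supseteq P$ gives

$$\widehat p_k(\widehat T)\ge(1-5\varepsilon)\frac{\tau}{2\bar s}>\nu .$$

The floor is then inactive for every $j\le k$, and (12) follows.

Otherwise $\bar s\le|U|\le\bar s+2k<|\widehat T|\le m$. Proposition 1, (2) and $k\le\varepsilon^2\bar s$ give

$$\lambda_j(\widehat\Sigma_U)\ge(1-2\varepsilon)\,\bar s\,\lambda_j(\widehat\Sigma_{\widehat T})/|\widehat T| .$$

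Since $P\subseteq U$, we also have $\lambda_j(\widehat\Sigma_U)\ge\tau\ge\bar s\nu$. Take the larger of these two bounds and divide by $|U|\le(1+2\varepsilon^2)\bar s$ to obtain (12).

**Step 4, the final thinning.** Combine Proposition 1 with (11), (12) and $b(s,|U|)\ge b(s,m)$:

$$\lambda_j(\widehat\Sigma_{\widehat S})\ge(1-11\varepsilon)\,b(s,m)\,\lambda_j/m .$$

Finally $\widehat\Sigma_{\widehat S}\preceq(1+\varepsilon)\Sigma_{\widehat S}$, because $|\widehat S|=s$. This proves the theorem. ∎

### B.7 Proof of Theorem 9

**(i).** Take $\Sigma=VV^\top$, so that $R(S)=\lambda_{\min}(V_{S,:}^\top V_{S,:})$. By the Schur–Horn theorem, $V$ can be chosen with $m$ rows of squared norm $k/m$ and all other rows zero. Taking traces gives $R(S)\le s/m$.

For the proportional regime, let the non-zero rows of $V$ form the first $k$ columns of a Haar matrix in $SO(m)$. It suffices to consider $S\subseteq S^\star$. For fixed $S$, the expected spectral distribution of $V_{S,:}^\top V_{S,:}$ converges to Wachter's law [9, 26]. The lower edge of its support is

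$$\rho=\big(\sqrt{\sigma(1-\kappa)}-\sqrt{\kappa(1-\sigma)}\big)^2=\lim\, b(s,m)/m>0 .$$

Fix $a>0$ and put $f=\frac1k\sum_j\big(\rho+a-\lambda_j(V_{S,:}^\top V_{S,:})\big)_+$. Then $\mathbb Ef$ tends to a positive limit. By the Hoffman–Wielandt inequality, $f$ is $2/\sqrt k$-Lipschitz in Frobenius norm.

An $L$-Lipschitz function on $SO(m)$ falls $r$ below its mean with probability at most $e^{-cmr^2/L^2}$ [20, Theorem 5.17]. So $\mathbb P(f=0)\le e^{-c'mk}$ for large $m$, where $c'>0$ depends on $a,\kappa,\sigma$. A union bound over at most $2^m$ sets shows that $\max_SR(S)<\rho+a$ with probability tending to one.

**The model for (ii) and (iii).** We treat $k=1$, allowing budgets $s\le2m$. For general $k\le m/2$, use the same construction with $(m-k+1,d-k+1)$, and append $k-1$ independent features of very large variance. The ratio at $j=k$ is then at most the retention in the one-component model, so only constants change.

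Let $S^\star$ be a uniform set of size $m$, and let $\Sigma=I+\theta\mathbf 1_{S^\star}\mathbf 1_{S^\star}^\top$. The gap condition holds when $\theta m\ge1$, and

$$R(S)=\frac{1+\theta|S\cap S^\star|}{1+\theta m}\le\frac{1/\theta+|S\cap S^\star|}{m}.\tag{13}$$

Column $i$ of the unscaled data is $a_i=z_i+\sqrt\theta\,\mathbf 1\{i\in S^\star\}\,g$, where $g$ and the $z_i$ are independent $N(0,I_n)$ vectors.

**(ii).** Take $\theta=(\log d)/(8n)\le\frac18$. If $\theta m<1$ the claim is trivial, since $R\le1$.

Let $\mathbb P_i$ be the law of $(g,\text{data})$ given $i\in S^\star$. Let $\mathbb Q$ be the law when the planted set is uniform of size $m-1$. Let $\mathbb Q_i\le2\mathbb Q$ be that law conditioned on the planted set avoiding $i$. Then

$$\frac{d\mathbb P_i}{d\mathbb Q_i}=\exp\big(\sqrt\theta\langle g,a_i\rangle-\theta\|g\|^2/2\big),$$

whose second moment under $\mathbb Q_i$ is $(1-2\theta)^{-n/2}\le e^{2\theta n}=d^{1/4}$. Two applications of the Cauchy–Schwarz inequality give

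$$\mathbb E|\widehat S\cap S^\star|=\frac md\sum_i\mathbb P_i(i\in\widehat S)\le\frac md\,d^{1/8}\sum_i\sqrt{2\,\mathbb Q(i\in\widehat S)}\le m\sqrt{2s}\,d^{-3/8}\le2 .$$

By (13), $\mathbb E\,R(\widehat S)\le10n/(m\log d)$ on average over $S^\star$, and hence for some $S^\star$.

**(iii).** We may assume $n^{1/2+\xi}\le m$, since $R\le1$. Put

$$N=\lceil n^{1+\xi}\rceil,\qquad q=\lceil\sqrt N/\log N\rceil,\qquad D=\lceil m^{5/2}\rceil .$$

These parameters satisfy the conditions of the conjecture. Transform a given $N\times D$ binary matrix in three steps.

1. Apply the Gaussian rejection kernel of [6] to each entry. For some $\mu$ of order $(\log ND)^{-1/2}$, this polynomial-time map sends the value $1$ to $N(\mu,1)$ and a fair bit to $N(0,1)$, each within total variation $O((ND)^{-3})$.
2. Multiply on the left by the first $n$ rows of a Haar orthogonal matrix of order $N$.
3. Append $d-D$ independent standard Gaussian columns, and permute all $d$ columns uniformly.

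Run the estimator on the result. Declare that a clique is present if it selects any of the $D$ original columns.

Without a clique, the result is within total variation $o(1)$ of a standard Gaussian matrix independent of the permutation. The test then errs with probability at most $sD/d+o(1)=o(1)$.

With a clique, step 2 leaves the noise standard Gaussian. It turns the common mean of the planted columns into $\mu\sqrt{q/N}\,g'$, where $g'$ is independent of the noise and consists of $n$ coordinates of a uniform point on the sphere of radius $\sqrt N$. The law of $g'$ is within total variation $O(n/N)$ of $N(0,I_n)$ [10]. So the result is within $o(1)$ of our model with $\theta=\mu^2q/N$.

Here $1/\theta=n^{1/2+\xi/2+o(1)}=o(n^{1/2+\xi})$, so the gap condition holds. By (13), an estimator that attains $R\ge n^{1/2+\xi}/m$ must select a planted column, and every planted column is original. The test thus has advantage $\frac12-o(1)$, contradicting the conjecture. ∎

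### B.8 The example of Remark 2

Let $k=2$, let $m\ge2s$ be even, and let $g_1,g_2$ be independent standard Gaussians. Let $m/2$ features equal $\sqrt s\,g_1$, let $m/2$ equal $g_2$, and let the rest be independent standard Gaussians. Let $s\to\infty$, with $n/(s\log d)\to\infty$ and $d/(nms)\to\infty$. The following statements hold with probability tending to one.

The background contributes $(1+o(1))(d/n)I$ to $AA^\top$ in operator norm, and the signal contributes $O(ms)=o(d/n)$. Hence $\lambda_1(\widehat\Sigma)/\lambda_2(\widehat\Sigma)\to1$. The empirical maximizer $S$ therefore maximizes $\lambda_2(\widehat\Sigma_S)$ up to a factor $1+o(1)$. By $\mathcal E(s,o(1))$, the same is true of $\lambda_2(\Sigma_S)$, whose maximum is at least $s-1$.

If $S$ takes $c_1$ and $c_2$ features from the two blocks, then $\lambda_2(\Sigma_S)\le\max\{c_2,1\}$. So $c_2=(1-o(1))s$ and $c_1=o(s)$. It follows that

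$$R(S)\le\frac{\lambda_1(\Sigma_S)}{\lambda_1}\le\frac{2\max\{c_1,1\}}m=o(s/m).\qquad\blacksquare$$
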